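# On uncertainty propagation with an unknown normal input distribution of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the output density of a simulation model whose $d$-dimensional normal input has unknown mean and covariance matrix and is observed $n$ times. Learning the input density requires $n\gg d^2$. We show that an $r$-smooth output density can nevertheless be estimated with $L_1$ error of order $\min\{d,\log n\}/\sqrt n$, for every measurable model and every $d$. This order is optimal even for models with uniformly bounded derivatives. As $n$ and $d$ tend to infinity in any manner, the minimax risk is asymptotically equal to $d(1-n^{-1/(rd)})/\sqrt{\pi n}$. Propagating the maximum likelihood fit is uniformly consistent if and only if $d=o(n)$.

## 1 Introduction

Let the outcome of an experiment with a technical system be $Y=m(X)$, where $m:\mathbb R^d\to\mathbb R$ is a simulation model and the input $X$ has an unknown density $f$. Given independent copies $X_1,\dots,X_n$ of $X$, we want to estimate the density $g$ of $Y$ with small $L_1$ error.

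Kersting and Kohler (2020) fit a density $\hat f_n$ to the observed inputs, draw artificial inputs $\bar X_1,\dots,\bar X_N$ from it, and set

$$\hat g(y)=\frac1{Nh}\sum_{j=1}^N K\left(\frac{y-\hat m(\bar X_j)}{h}\right),\tag{1}$$

where $K$ is a kernel, $h$ is a bandwidth and $\hat m$ is a surrogate for $m$. Their error bound contains the summand

$$\mathbf E\int|\hat f_n(x)-f(x)|\,dx.\tag{2}$$

For normal inputs of fixed dimension, fitted by maximum likelihood, they deduce the rate $n^{-1/2}$.

The minimax order of (2) for normal distributions is $\min\{1,d/\sqrt n\}$ (Devroye, Mehrabian and Reddad (2020)), so this argument needs $n\gg d^2$. But experiments are expensive. In the application of Kersting and Kohler, twenty parameters are fitted to ten observations, and for a discretized random field $d$ will usually exceed $n$. The obvious alternative is a kernel estimate based on $m(X_1),\dots,m(X_n)$, whose rate for $r$-smooth densities is at best $n^{-r/(2r+1)}$. This leads to our question:

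*Can an input distribution be propagated at an almost parametric rate when it cannot be learned at all?*

The answer is yes, and we determine the price of the dimension exactly. We keep the estimate (1), but use random affine combinations of the observations as artificial inputs. Theorem 1 replaces (2) by a term which is bounded uniformly in $d$. Corollary 1 and Theorem 2 show that the resulting estimate is asymptotically minimax as $n,d\to\infty$, with risk

$$(1+o(1))\cdot\frac{D_{n,d}}{\sqrt{\pi n}},\qquad\text{where}\quad D_{n,d}=d\left(1-n^{-1/(rd)}\right).\tag{3}$$

The effective dimension $D_{n,d}$ is close to $d$ for $d\ll\log n$ and never exceeds $(\log n)/r$. No smoothness, sparsity or other structure of $m$ is assumed, and the covariance matrix is unrestricted. Theorem 3 shows that smoothness of $m$ does not improve the order of (3). Theorem 4 shows that the maximum likelihood fit works far beyond the range $d\ll\sqrt n$, but has an additional error of exact order $\min\{1,d/n\}$.

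### 1.1 Discussion of related results

The best earlier bound known to us for this problem is the minimum of the two rates $d/\sqrt n$ and $n^{-r/(2r+1)}$ above. Our treatment of the Monte Carlo, smoothing and surrogate errors follows Kersting and Kohler (2020).

The distribution of our artificial inputs is the classical minimum variance unbiased estimate of a normal distribution, cf. Kolmogorov (1950) and Ghurye and Olkin (1969). The same randomization is used in rotation tests (Langsrud (2005)). Our contribution is the analysis of its risk after propagation, together with the matching lower bounds.

Koltchinskii and Zhilova (2021) estimate smooth real-valued functionals of a normal distribution efficiently when $d\le n^\alpha$ with $\alpha<1$. Sample amplification (Axelrod et al. (2020)), which Feldman et al. (2026) apply to data-dependent probability estimation, also creates artificial data from a distribution that cannot be learned. An amplified sample has to pass every test. Our sample only has to serve one function chosen in advance.

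Two results are closest in technique. Klartag and Regev (2011) show that a random subspace samples a small subset of the sphere accurately. They diagonalize an averaging operator and bound its low levels by hypercontractivity, an idea going back to Kahn, Kalai and Linial (1988). Our Lemma 1 follows this pattern. Barnes, Han and Özgür (2020) bound, up to constant factors, the Fisher information which a quantized normal vector carries about its mean or its diagonal covariance matrix. Our Lemma 2 is a related inequality for full matrices with the exact leading term.

That term comes from Shannon's distortion-rate function of a normal source, and our least favourable model uses his random coding argument (cf. Cover and Thomas (2006), Chapter 10). The testing argument in Lemma 4 is that of Chazan, Zakai and Ziv (1975).

### 1.2 Notation

We write $x^{(i)}$ for the components of a vector, $\|x\|$ for its Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda$ for Lebesgue measure and $\|\cdot\|_1$ for the corresponding $L_1$ norm. Further, $I$ is the identity matrix, $\mathbf 1=(1,\dots,1)^T\in\mathbb R^n$, and $\Phi$ is the standard normal distribution function. Throughout, $n\ge4$.

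Let $r\in(0,1]$. A function $g$ is $(r,C)$-smooth if $|g(y)-g(z)|\le C|y-z|^r$ for all $y,z$. The class $\mathcal G$ consists of all $(r,C)$-smooth densities on $\mathbb R$ with $\int e^{|y|}g(y)\,dy\le C$. We assume that $C$ exceeds a sufficiently large absolute constant.

The kernel $K$ is a bounded symmetric density which is nonincreasing on $[0,\infty)$ and satisfies $\int K(u)|u|^r\,du<\infty$. We set $K_h=K(\cdot/h)/h$. The positive constants $c,c_1,c_2,\dots$ depend at most on $r$, $C$ and $K$. In particular, **they do not depend on $d$**. The value of $c$ may change from line to line.

### 1.3 Outline

Section 2 defines the estimate and states a general error bound. Sections 3 and 4 apply it to perfect and imperfect simulation models. Section 5 treats the maximum likelihood fit. All proofs are in Section 6.

## 2 A general result

Let $X,X_1,\dots,X_n$ be independent and $N(\mu,\Sigma)$-distributed. Let $U_1,\dots,U_N$ be independent of each other and of the data, and uniformly distributed on the unit sphere of the hyperplane $\mathbf 1^\perp\subset\mathbb R^n$. Define

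$$W_j=\frac1n\mathbf 1+\sqrt{1-\frac1n}\;U_j,\qquad \bar X_j=\sum_{i=1}^nW_j^{(i)}X_i.\tag{4}$$

The components of $W_j$ sum to one, and so do their squares. Hence the unconditional distribution of $\bar X_j$ is exactly $N(\mu,\Sigma)$. One obtains $U_j$ by centering and normalizing a standard normal vector, so each artificial input costs $O(nd)$ operations.

**Theorem 1.** *Let $X$ be normally distributed on $\mathbb R^d$, and let $Y$ have an $(r,C)$-smooth density $g$. Assume that $(X,Y)$, the sample $X_1,\dots,X_n$, the vectors $U_j$ and the data used to construct $\hat m$ are independent. Define $\hat g$ by (1) and (4). For a compact set $S\subset\mathbb R$ put*

$$H=\log\left(3+\frac{K(0)\lambda(S)}h\right),\qquad D=d\left(1-e^{-2H/d}\right).$$

*Then*

$$\mathbf E\|\hat g-g\|_1\le\frac{D+c_1\sqrt D}{\sqrt{\pi n}}+\frac{c_1H^2}n+c_2\left(\int_{S^c}g+\sqrt{\frac{\lambda(S)}{Nh}}+\lambda(S)h^r+\frac{\mathbf E|\hat m(X)-Y|}{h}\right).$$

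**Remark 1.** For all $H>0$,

$$\tfrac12\min\{d,2H\}\le d\left(1-e^{-2H/d}\right)\le\min\{d,2H\}.\tag{5}$$

Thus the sampling error grows only logarithmically as $h\to0$, whereas that of the ordinary kernel estimate grows like $h^{-1/2}$.

**Remark 2.** The independence of $\hat m$ and $X_1,\dots,X_n$ cannot be dropped. If $d\ge n$, all artificial inputs lie in the affine hull of the sample, which is a null set. A surrogate depending on the sample could be changed there without affecting $\mathbf E|\hat m(X)-Y|$.

## 3 The minimax risk in the case of perfect simulation models

In this section $Y=m(X)$ for a known measurable function $m$.

**Corollary 1.** *Assume that $g\in\mathcal G$. In Theorem 1 choose*

$$h=(\sqrt n\log n)^{-1/r},\qquad N\ge \frac{n\log n}{h},$$

*and let $\hat m=m$ or, more generally, $\mathbf E|\hat m(X)-Y|\le h/\sqrt n$. Then for all $d$,*

$$\mathbf E\|\hat g-g\|_1\le\frac{D_{n,d}+c_3\sqrt{D_{n,d}}}{\sqrt{\pi n}}\le c_4\frac{\min\{d,\log n\}}{\sqrt n}.$$

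The required number of model evaluations does not depend on $d$ either.

Let $\mathcal P(m)$ be the set of all $(\mu,\Sigma)$, with $\Sigma$ positive definite, for which $m(X)$ has a density $g\in\mathcal G$. Define

$$R_n(m)=\inf_{\hat g}\sup_{(\mu,\Sigma)\in\mathcal P(m)}\mathbf E\|\hat g-g\|_1,\qquad R_{n,d}=\sup_mR_n(m).$$

The infimum is over all possibly randomized estimates based on $X_1,\dots,X_n$ and complete knowledge of $m$. The last supremum is over all measurable $m:\mathbb R^d\to\mathbb R$ with $\mathcal P(m)\neq\emptyset$.

**Theorem 2.** *For every sequence $d=d_n\to\infty$,*

$$R_{n,d}=(1+o(1))\cdot\frac{d\left(1-n^{-1/(rd)}\right)}{\sqrt{\pi n}}\qquad(n\to\infty),$$

*and the estimate of Corollary 1 attains this risk. In particular, if $d/\log n\to\infty$, then*

$$R_{n,d}=(1+o(1))\cdot\frac{\log n}{r\sqrt{\pi n}}.$$

The least favourable models in the proof are discontinuous. The next result shows that this affects at most the constant.

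**Theorem 3.** *There are absolute constants $B_1,B_2,\ldots$ with the following property. For all $n$ and $d$ there is an infinitely differentiable $m:\mathbb R^d\to\mathbb R$ such that, for every $j\ge1$, the absolute values of its partial derivatives of order $j$ sum to at most $B_j$, and*

$$R_n(m)\ge c_5\frac{\min\{d,\log n\}}{\sqrt n}.$$

Together with Corollary 1, this determines the order of $R_{n,d}$ for all $n$ and $d$.

**Remark 3.** Since $m$ is arbitrary, Corollary 1 also covers inputs which are known invertible transformations of a normal vector, such as lognormal inputs. It makes no statement about a misspecified input model.

## 4 An error bound in the case of imperfect simulation models

Now let the simulation model be imperfect, and suppose that $2n$ independent copies of $(X,Y)$ are observed. We use the first $n$ inputs in (4). The other $n$ pairs and any number of simulation runs are used to construct $\hat m$, for instance as the improved surrogate of Kersting and Kohler (2020).

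**Corollary 2.** *Let $X$ be normal, $g\in\mathcal G$ and $\mathbf E|\hat m(X)-Y|\le\delta_n$. Choose*

$$h=\max\{\delta_n^{1/(r+1)},(\sqrt n\log n)^{-1/r}\},\qquad N\ge \frac{n\log n}{h}.$$

*Then*

$$\mathbf E\|\hat g-g\|_1\le c_6\left(\frac{\min\{d,\log n\}}{\sqrt n}+(\log n)\,\delta_n^{r/(r+1)}\right).$$

**Remark 4.** The second term is of the same form as in Kersting and Kohler (2020), and we do not claim that it is optimal. The corollary shows that, apart from a logarithm, the dimension enters only through the accuracy of the surrogate.

## 5 Propagating the maximum likelihood fit

Let $\hat\mu=\frac1n\sum_iX_i$ and $\hat\Sigma=\frac1n\sum_i(X_i-\hat\mu)(X_i-\hat\mu)^T$. Denote by $\tilde g$ the estimate (1) with $\hat m=m$ and with artificial inputs drawn independently from the possibly singular distribution $N(\hat\mu,\hat\Sigma)$.

**Theorem 4.** **a)** *If $Y=m(X)$ has a density $g\in\mathcal G$ and $h,N$ are as in Corollary 1, then*

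$$\mathbf E\|\tilde g-g\|_1\le c_7\left(\frac{\min\{d,\log n\}}{\sqrt n}+\min\left\{1,\frac dn\right\}\right).$$

**b)** *Let $X\sim N(0,I)$ and $m(x)=\frac{\sqrt d}{12}\log(\|x\|^2/d)$ for $x\ne0$. Then $g\in\mathcal G$, and for every deterministic choice of $h$ and $N$,*

$$\mathbf E\|\tilde g-g\|_1\ge c_8\min\{1,d/n\}.$$

**Remark 5.** By part b) and Theorem 3, the order in part a) is exact in the worst case. Hence $\tilde g$ is uniformly consistent if and only if $d=o(n)$, and it attains the minimax order if and only if $d=O(\sqrt n\log n)$.

## 6 Proofs

### 6.1 Auxiliary results

Let $Z,Z_1,\dots,Z_n$ be independent standard normal vectors in $\mathbb R^d$. For a function $\varphi$ with $\mathbf E\varphi(Z)^2<\infty$, let $\varphi^{[j]}$ be the part of degree $j$ of its Hermite expansion, and put $\beta_j=\mathbf E\varphi^{[j]}(Z)^2$. We use three known facts. For the first two see Nelson (1973) and O'Donnell (2014), Chapter 11. The third follows from the mean central limit theorem of Goldstein (2010).

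**(F1)** If $Z,Z'$ are jointly normal, both standard, with cross-covariance $\rho I$, then $\mathbf E\varphi(Z)\varphi(Z')=\sum_j\rho^j\beta_j$.

**(F2)** For $0\le t\le1$ we have $\sum_jt^j\beta_j\le(\mathbf E|\varphi(Z)|^{1+t})^{2/(1+t)}$. Moreover, $\mathbf E|\varphi^{[2]}(Z)|^3\le8\beta_2^{3/2}$.

**(F3)** If $\xi_1,\dots,\xi_n$ are independent and identically distributed with mean zero and variance one, then $\mathbf E|n^{-1/2}\sum_i\xi_i|\le\sqrt{2/\pi}+\mathbf E|\xi_1|^3/\sqrt n$.

For $0\le a\le2/n$ put $W=\sqrt{a/n}\,\mathbf 1+\sqrt{1-a}\,U_1$ and

$$T_a\varphi=\mathbf E\Big\{\varphi\Big(\sum_iW^{(i)}Z_i\Big)\,\Big|\,Z_1,\dots,Z_n\Big\}.$$

Since $\|W\|=1$, we have $\mathbf ET_a\varphi=\mathbf E\varphi(Z)$. The weights (4) correspond to $a=1/n$. Other values of $a$ are needed only for Theorem 4.

**Lemma 1.** *Let $\varphi:\mathbb R^d\to[0,1]$ be measurable, $p=\mathbf E\varphi(Z)>0$ and $\Lambda=1+\log(1/p)$. Then $\mathbf E(T_a\varphi^{[j]})^2\le c\beta_j/n$ for $j=1,2$, and*

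$$\mathbf E\left|T_a\varphi-p-T_a\varphi^{[1]}-T_a\varphi^{[2]}\right|\le c\,p\Lambda^2/n.$$

**Proof.** Let $W'$ be an independent copy of $W$. Then $\rho=W^TW'=a+(1-a)\tau$, where $\tau$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Given $W$ and $W'$, the two weighted sums of the $Z_i$ are standard normal with cross-covariance $\rho I$. By (F1), for every set $\mathcal J$ of degrees,

$$\mathbf E\Big(T_a\sum_{j\in\mathcal J}\varphi^{[j]}\Big)^2=\mathbf E\sum_{j\in\mathcal J}\rho^j\beta_j.\tag{6}$$

The variable $\tau$ is symmetric. Its even moments $\mathbf E\tau^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{n-1+2i}$ are at most those of $N(0,1/(n-1))$. Therefore

$$\mathbf E\rho+\mathbf E\rho^2\le\frac cn,\qquad \mathbf E\rho^3=a^3+\frac{3a(1-a)^2}{n-1}\le\frac c{n^2},\qquad\mathbf E\rho^4e^{2\sqrt n|\rho|}\le\frac c{n^2},\tag{7}$$

where the last bound uses the Cauchy–Schwarz inequality. This proves the first assertion.

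By (F2) and $0\le\varphi\le1$,

$$\sum_jt^j\beta_j\le p^{2/(1+t)}\le p^2e^{2t\Lambda}\qquad(0\le t\le1).\tag{8}$$

The choice $t=1/\Lambda$ gives

$$\sum_j\Lambda^{-j}\beta_j\le e^2p^2.\tag{9}$$

Using (9) if $t\Lambda\le1$ and (8) otherwise, we get

$$\sum_{j\ge4}t^j\beta_j\le e^2p^2(t\Lambda)^4e^{2t\Lambda}\qquad(0\le t\le1).$$

Suppose that $\Lambda\le\sqrt n$. Apply this bound with $t=|\rho|$, and use $\beta_3\le e^2p^2\Lambda^3$. Then (6) and (7) yield

$$\mathbf E\Big(T_a\sum_{j\ge3}\varphi^{[j]}\Big)^2\le c\,p^2\Lambda^4/n^2,$$

which proves the second assertion in this case.

If $\Lambda>\sqrt n$, use $\mathbf E|T_a\varphi-p|\le2p$, the first assertion and (9). They give the bound $2p+cp\Lambda/\sqrt n\le cp\Lambda^2/n$. $\square$

In the next two lemmas $H\ge1$, $D=d(1-e^{-2H/d})$, and $(\Omega,\nu)$ is a measure space with $\nu(\Omega)\le e^H$. We consider jointly measurable functions $\varphi_y:\mathbb R^d\to[0,1]$ with

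$$\int_\Omega\varphi_y(z)\,\nu(dy)=1\qquad(z\in\mathbb R^d).\tag{10}$$

Put

$$p_y=\mathbf E\varphi_y(Z),\qquad b_y=\frac{\mathbf E\{\varphi_y(Z)Z\}}{p_y},\qquad M_y=\frac{\mathbf E\{\varphi_y(Z)ZZ^T\}}{p_y}.$$

Indices with $p_y=0$ contribute nothing and are ignored. We write $\langle\cdot\rangle$ for integration with respect to the probability measure $p_y\,\nu(dy)$.

**Lemma 2.** *We have $\langle\|b_y\|^2\rangle\le2D$ and $\langle\|M_y-I\|_F\rangle\le D+\sqrt{3D}$.*

**Proof.** Let $P_y$ have density $\varphi_y/p_y\le1/p_y$ with respect to $\gamma=N(0,I)$. Its second moment matrix $M_y$ is positive definite. Since relative entropy is nonnegative, every nondegenerate normal distribution $Q$ satisfies

$$\int\log\frac{dQ}{d\gamma}\,dP_y\le\int\log\frac{dP_y}{d\gamma}\,dP_y\le\log\frac1{p_y}.$$

The choices $Q=N(b_y,I)$ and $Q=N(0,M_y)$ give

$$\|b_y\|^2\le2\log(1/p_y),\qquad\operatorname{tr}M_y-d-\log\det M_y\le2\log(1/p_y).$$

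Jensen's inequality gives $\langle\log(1/p_y)\rangle\le H$, and (10) gives $\langle M_y\rangle=I$. Since $\|b_y\|^2\le\operatorname{tr}M_y$, we obtain $\langle\|b_y\|^2\rangle\le\min\{d,2H\}\le2D$. We also obtain $-\langle\log\det M_y\rangle\le2H$.

Put $\ell(x)=x-1-\log x$. Then $\ell(x)\ge(1-x)^2/2$ for $x\le1$, and $\ell(x)\ge(\log x)^2/2$ for $x\ge1$. Hence

$$|x-1|\le\ell(x)+\sqrt{2\ell(x)}\qquad(x>0).\tag{11}$$

Let $\theta=e^{-2H/d}$, and let $F_y$ be the sum of $\ell$ over the eigenvalues of $M_y/\theta$. Then

$$\langle F_y\rangle=\frac d\theta-d-\langle\log\det M_y\rangle+d\log\theta\le\frac D\theta.$$

By (11), $\|M_y-\theta I\|_F\le\theta(F_y+\sqrt{2F_y})$. Since $\|(1-\theta)I\|_F=\sqrt{(1-\theta)D}$, it follows that

$$\langle\|M_y-I\|_F\rangle\le D+\left(\sqrt{2\theta}+\sqrt{1-\theta}\right)\sqrt D\le D+\sqrt{3D}.\qquad\square$$

**Lemma 3.** *For $0\le a\le2/n$,*

$$\int\mathbf E|T_a\varphi_y-p_y|\,\nu(dy)\le\frac{cD}{\sqrt n}+\frac{cH^2}n.$$

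*For $a=1/n$, the first term on the right can be replaced by $(D+c\sqrt D)/\sqrt{\pi n}$.*

**Proof.** Under $p_y\,\nu(dy)$, the event $\{\log(1/p_y)>H+t\}$ has probability at most $e^{-t}$. So the remainders in Lemma 1 contribute at most $cH^2/n$.

The parts of degree one and two are

$$\varphi_y^{[1]}(z)=p_yb_y^Tz,\qquad\varphi_y^{[2]}(z)=\frac{p_y}2\left(z^T(M_y-I)z-\operatorname{tr}(M_y-I)\right).$$

Their variances are $p_y^2\|b_y\|^2$ and $p_y^2\|M_y-I\|_F^2/2$. Since $D\ge1/2$, Lemmas 1 and 2 give the first assertion.

For $a=1/n$ we have $\mathbf EW=\mathbf 1/n$ and $\mathbf EWW^T=I/n$. Hence $T_a\psi=\frac1n\sum_i\psi(Z_i)$ for every polynomial $\psi$ of degree at most two. By (F2) and (F3),

$$\mathbf E|T_a\varphi_y^{[2]}|\le\frac{p_y\|M_y-I\|_F}{\sqrt{2n}}\left(\sqrt{\frac2\pi}+\frac8{\sqrt n}\right).$$

Also $\mathbf E|T_a\varphi_y^{[1]}|\le p_y\|b_y\|/\sqrt n$. Integrate both bounds, and use Lemma 2 and $D\le2H$. $\square$

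### 6.2 Proof of Theorem 1

By conditioning we may assume that $\hat m$ is deterministic. Put $q=\mathbf E\hat g$ and $\hat q=\mathbf E\{\hat g\mid X_1,\dots,X_n\}$. Since

$$\mathbf E\int_{S^c}|\hat g-q|\le2\int_{S^c}q\le2\int_{S^c}g+2\|q-g\|_1,$$

the triangle inequality gives

$$\mathbf E\|\hat g-g\|_1\le3\|q-g\|_1+2\int_{S^c}g+\mathbf E\int_S|\hat g-\hat q|+\mathbf E\int_S|\hat q-q|.\tag{12}$$

As $\bar X_1$ is distributed like $X$, we have $q(y)=\mathbf EK_h(y-\hat m(X))$. The total variation of $K$ is $2K(0)$, so

$$\|q-K_h*g\|_1\le2K(0)\,\mathbf E|\hat m(X)-Y|/h.$$

Furthermore,

$$\|K_h*g-g\|_1=2\int(g-K_h*g)_+\le2\int_{S^c}g+c\lambda(S)h^r.$$

By conditional independence and the Cauchy–Schwarz inequality, the third term in (12) is at most $\sqrt{K(0)\lambda(S)/(Nh)}$.

For the last term write $X_i=\mu+\Sigma^{1/2}Z_i$. Because the weights sum to one, $\bar X_1=\mu+\Sigma^{1/2}\sum_iW_1^{(i)}Z_i$. Let $\Omega=S\cup\{\infty\}$, let $\nu$ equal $(K(0)/h)\lambda$ on $S$, and give the extra point mass one. Define

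$$\varphi_y(z)=\frac1{K(0)}K\left(\frac{y-\hat m(\mu+\Sigma^{1/2}z)}h\right)\quad(y\in S),\qquad\varphi_\infty=1-\int_S\varphi_y\,\nu(dy).\tag{13}$$

These functions take values in $[0,1]$ and satisfy (10), and $\nu(\Omega)\le e^H$. Since

$$\int_S|\hat q-q|=\int_S|T_{1/n}\varphi_y-p_y|\,\nu(dy),$$

Lemma 3 completes the proof. $\square$

### 6.3 Proofs of Corollaries 1 and 2

Take $S=[-\log n,\log n]$, so that $\int_{S^c}g\le C/n$.

In Corollary 1, all terms of Theorem 1 except the first are at most $c/\sqrt n$, and $H\le\frac{\log n}{2r}+c\log\log n$. The function $H\mapsto d(1-e^{-2H/d})$ is increasing and concave, and it vanishes at zero. Together with (5) this gives

$$D\le D_{n,d}\left(1+c\,\frac{\log\log n}{\log n}\right)\le D_{n,d}+c\sqrt{D_{n,d}}.$$

Since $D_{n,d}\ge1/2$, Corollary 1 follows.

In Corollary 2 the value of $H$ is no larger than before. It remains to note that $\lambda(S)h^r+\delta_n/h\le2/\sqrt n+c(\log n)\delta_n^{r/(r+1)}$. $\square$

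### 6.4 Proof of Theorem 2

We first bound the risk from below in terms of how well the output predicts a direction of the input. Let $k\le\min\{d,\lceil\log^2n\rceil\}$, and write $X=(X',X'')$ with $X'\in\mathbb R^k$. Put $\eta=(\log n)^5/\sqrt n$, and let $\mathcal B$ be the ball of symmetric $k\times k$ matrices $\Theta$ with $\|\Theta\|_F\le\eta$. We take $n$ large. Under $\mathbf P_\Theta$, let $X'\sim N(0,(I-\Theta)^{-1})$, and let $X''$ be standard normal and independent of $X'$.

The density $f_\Theta$ of $X'$ satisfies $f_-\le f_\Theta\le f_+$, where

$$f_\pm(x)=(2\pi)^{-k/2}(1\pm\eta)^{k/2}e^{-(1\mp\eta)\|x\|^2/2}.$$

By scaling, for every measurable cone $A\subseteq\mathbb R^k$,

$$\int_Af_\pm=\left(\frac{1\pm\eta}{1\mp\eta}\right)^{k/2}\int_Af_0,\qquad\text{and}\qquad\int\|x\|^2(f_0-f_-)=O(k^2\eta)=o(1).\tag{14}$$

**Lemma 4.** *Assume that $m(x,X'')$ has a density $\kappa(\cdot\mid x)$ for each $x\in\mathbb R^k$, and that $g_\Theta=\int\kappa(\cdot\mid x)f_\Theta(x)\,dx$ belongs to $\mathcal G$ for all $\Theta\in\mathcal B$. Let $v$ be a measurable map from $\mathbb R$ to the unit sphere of $\mathbb R^k$, and put $\Gamma=\mathbf E_0(v(Y)^TX')^2$. Then for large $n$,*

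$$R_n(m)\ge(1-o(1))\frac{\Gamma-2}{\sqrt{\pi n}},$$

*uniformly in $d$, $k$, $m$ and $v$.*

**Proof.** Fix $y$ with $\int(1+\|x\|^2)\kappa(y\mid x)f_+(x)\,dx<\infty$. Almost every $y$ has this property. Write $v=v(y)$ and $\sigma^2=v^T(I-\Theta)^{-1}v$, so that $1/(1+\eta)\le\sigma^2\le1/(1-\eta)$. We have

$$f_{\Theta+tvv^T}(x)/f_\Theta(x)=(1-t\sigma^2)^{1/2}e^{t(v^Tx)^2/2}.\tag{15}$$

Hence, throughout $\mathcal B$, the derivative of $\Theta\mapsto g_\Theta(y)$ in direction $vv^T$ is at least

$$s(y)=\frac12\int\left((v^Tx)^2f_-(x)-\frac{f_+(x)}{1-\eta}\right)\kappa(y\mid x)\,dx.$$

By (14), $\int s(y)\,dy\ge(\Gamma-2)/2$ for large $n$.

Suppose that $s=s(y)>0$. Fix $u>0$, and put $t=u\sqrt{2/n}$. For $\|\Theta\|_F\le\eta-2t$, let $\Theta'=\Theta+2tvv^T\in\mathcal B$. Then $g_{\Theta'}(y)-g_\Theta(y)\ge2st$. Therefore every estimate satisfies

$$\mathbf P_\Theta\{\hat g(y)-g_\Theta(y)\ge st\}+\mathbf P_{\Theta'}\{\hat g(y)-g_{\Theta'}(y)\le-st\}\ge\mathbf E_\Theta\min\{1,e^{\mathcal L}\},\tag{16}$$

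where $\mathcal L$ is the log-likelihood ratio of the sample for $\Theta'$ against $\Theta$. By (15), under $\mathbf P_\Theta$ it is distributed as

$$t\sigma^2\chi_n^2+\frac n2\log(1-2t\sigma^2).$$

This converges in distribution to $N(-2u^2,4u^2)$, uniformly over the possible values of $\sigma^2$. The right-hand side of (16) thus tends uniformly to $2\Phi(-u)$.

Give $\Theta$ the uniform prior on $\mathcal B$. The ball of radius $\eta-2t$ has prior probability at least $1-2tk^2/\eta=1-o(1)$. Integrate (16) over this ball, and use the translation invariance of Lebesgue measure for the second summand. Under the joint distribution of $\Theta$ and the sample, we obtain

$$\mathbf P\{|\hat g(y)-g_\Theta(y)|\ge st\}\ge2\Phi(-u)-o(1),$$

where the error term depends only on $n$ and $u$. Since $\int_0^\infty2\Phi(-u)\,du=\sqrt{2/\pi}$, Fatou's lemma gives

$$\mathbf E|\hat g(y)-g_\Theta(y)|\ge(1-o(1))\frac{2s(y)}{\sqrt{\pi n}},$$

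uniformly in $y$. For $s(y)\le0$ this inequality is trivial. Integration over $y$ proves the lemma. $\square$

The upper bound in Theorem 2 follows from Corollary 1, because $D_{n,d}\to\infty$. For the lower bound, fix $0<\alpha<1/(2r)$ and put

$$k=\min\{d-2,\lceil\log^2n\rceil\},\qquad L=\lceil n^\alpha\log^3n\rceil,\qquad\delta=\frac1{L\log^3n}.$$

For large $n$ we have $k\ge3$.

*Step 1: a set of directions.* Let $v_1,\dots,v_L$ be independent uniform unit vectors in $\mathbb R^k$, and let $t=1-n^{-2\alpha/k}$. For a fixed unit vector $x$, the variable $(v_1^Tx)^2$ has the beta distribution with parameters $1/2$ and $(k-1)/2$. Its density at $z$ is at least $(1-z)^{(k-3)/2}/2$, so

$$\mathbf P\{(v_1^Tx)^2\ge t\}\ge\frac{(1-t)^{(k-1)/2}}{k-1}\ge\frac{n^{-\alpha}}k.$$

Since $Ln^{-\alpha}/k\to\infty$, we can fix a realization with

$$\mathbf E_0\max_j(v_j^TX')^2\ge(1-o(1))\,k\left(1-n^{-2\alpha/k}\right).\tag{17}$$

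*Step 2: the model.* Let $J$ be the smallest index maximizing $(v_j^TX')^2$, and put $p_j=\mathbf P_0\{J=j\}$. Partition $[0,1)$ into intervals $I_j=[a_j,a_j+p_j)$. Define

$$U=\left(a_J+p_J\Phi(X^{(k+1)})+\delta\,\Phi(X^{(k+2)})\right)\bmod1,\qquad Y=m(X)=\Phi^{-1}(U),$$

with $m=0$ on the null set $\{U=0\}$. Given $X'$, the variable $Y$ has a density.

The sets $\{J=j\}$ are cones. By (14), $|\mathbf P_\Theta\{J=j\}-p_j|\le\varepsilon p_j$ with $\varepsilon=2k\eta$ for large $n$. The density $u_\Theta$ of $U$ is therefore a cyclic moving average, with window length $\delta$, of a step function with values in $[1-\varepsilon,1+\varepsilon]$. Consequently $|u_\Theta-1|\le\varepsilon$ and

$$|u_\Theta(z)-u_\Theta(z')|\le2\varepsilon\min\{1,|z-z'|/\delta\}\le2\varepsilon\delta^{-r}|z-z'|^r.$$

Since $\alpha r<1/2$, we have $\varepsilon\delta^{-r}\to0$. Hence $g_\Theta=\Phi'\cdot(u_\Theta\circ\Phi)$ lies in $\mathcal G$ for all $\Theta\in\mathcal B$ when $n$ is large.

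*Step 3: application of Lemma 4.* Put $v(y)=v_j$ if $\Phi(y)\in I_j$. Under $\mathbf P_0$, the event $\{U\notin I_J\}$ has probability at most $L\delta$ and is independent of $\|X'\|$. Thus

$$\Gamma\ge\mathbf E_0\max_j(v_j^TX')^2-kL\delta,$$

and $kL\delta\to0$. By concavity, $k(1-n^{-2\alpha/k})\ge2r\alpha D_{n,k}$.

If $k=d-2$, then $D_{n,k}\ge(1-2/d)D_{n,d}$. If $k=\lceil\log^2n\rceil$, then $D_{n,k}=(1-o(1))(\log n)/r\ge(1-o(1))D_{n,d}$. So (17) and Lemma 4 give

$$\liminf_{n\to\infty}\frac{\sqrt{\pi n}\,R_{n,d}}{D_{n,d}}\ge2r\alpha.$$

Now let $\alpha\uparrow1/(2r)$. $\square$

### 6.5 Proof of Theorem 3

First let $m(x)=x^{(1)}$ and $\Sigma=I$, and consider the two means $0$ and $(n^{-1/2},0,\dots,0)^T$. The two sample distributions have total variation distance below $1/2$, while the output densities are $c/\sqrt n$ apart in $L_1$. Hence $R_n(m)\ge c/\sqrt n$. This settles all cases in which $\min\{d,\log n\}$ is bounded by an absolute constant.

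We may therefore assume that $n$ is large and that

$$k=\min\{d-4,\lfloor(\log_2n)/5\rfloor\}\ge800.$$

We use the distributions $\mathbf P_\Theta$ of Section 6.4. The model will write the signs of $X^{(1)},\dots,X^{(k)}$ into binary digits.

*Step 1: the model.* Fix a smooth function $\psi$ which is zero on $(-\infty,-1]$ and one on $[0,\infty)$. Put $\varepsilon_i=1/(50i^2)$ and

$$\psi_i(t)=\psi\left(\frac{t-1}{\varepsilon_i}\right)+\psi\left(\frac{t-2}{\varepsilon_i}\right).$$

Fix also a smooth $\omega:\mathbb R\to[0,1]$ with $\omega=0$ on $[-\frac12,\frac12]$, $\omega=1$ outside $(-\frac34,\frac34)$ and $|\omega'|\le5$. Define

$$\zeta=\Phi(x^{(k+1)})+\Phi(x^{(k+2)})-\tfrac12,\qquad\xi=\tfrac1{10}\left(\Phi(x^{(k+3)})-\Phi(x^{(k+4)})\right),$$

$$F=\sum_{i=1}^k2^{-i}\psi_i(2\Phi(x^{(i)}))+2^{-k}\zeta,\qquad Q=\cos(2\pi F),\qquad m(x)=Q+\omega(Q)\xi.$$

Thus $m$ is a fixed smooth function of the two additive functions $F$ and $\xi$. Since $\sum_i2^{-i}\varepsilon_i^{-j}<\infty$ for every $j$, the chain rule gives the required bounds on the derivatives.

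*Step 2: the output densities.* For $0<t<1$ we have $\psi_i(t+1)=\psi_i(t)+1$. Under $\mathbf P_0$ it follows that

$$\psi_i(2\Phi(X^{(i)}))=1_{\{X^{(i)}>0\}}+N_i,$$

where $N_i$ is independent of the indicator and $\mathbf P_0\{N_i\ne0\}\le\varepsilon_i$. The variable $\sum_i2^{-i}1_{\{X^{(i)}>0\}}+2^{-k}\Phi(X^{(k+1)})$ is uniform on $[0,1]$ and independent of the remaining summands of $F$. Hence $F\bmod1$ is uniform under $\mathbf P_0$.

Given $X'$, the variable $F\bmod1$ has a triangular density on the circle whose height and Lipschitz constant are at most $4^k$. In particular, $Y$ has a conditional density. By (14),

$$4^k\|f_\Theta-f_0\|_1\le3n^{2/5}k\eta\le1$$

for large $n$. Under every $\mathbf P_\Theta$, the density of $F\bmod1$ is therefore bounded by two and has Lipschitz constant at most one.

Consequently the density of $Q$ can be written as $q_1+q_2$ with nonnegative summands. Here $q_1$ is supported in $[-\frac78,\frac78]$ and has an absolute Lipschitz bound, and $q_2$ vanishes on $[-\frac34,\frac34]$. For each value of $\xi$, the map $t\mapsto t+\omega(t)\xi$ has derivative in $[\frac12,\frac32]$ and bounded second derivative. It thus transforms $q_1$ into a function with an absolute Lipschitz bound. The part $q_2$ is simply convolved with the Lipschitz density of $\xi$.

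So $g_\Theta$ is supported in $[-2,2]$ and has an absolute Lipschitz bound. Hence $g_\Theta\in\mathcal G$.

*Step 3: application of Lemma 4.* Let $\mathcal E$ be the event that $|Q|\le\frac12$, $0<\zeta<1$ and all $N_i$ vanish. Then

$$\mathbf P_0(\mathcal E)\ge\tfrac13-\tfrac14-\sum_i\varepsilon_i\ge\tfrac1{24}.$$

On $\mathcal E$, the number $\arccos(Y)/(2\pi)$ equals $F$ or $1-F$. Its first $k$ binary digits $b_1,\dots,b_k$ are therefore either the indicators $1_{\{X^{(i)}>0\}}$ or all of their complements.

Define $v(y)=k^{-1/2}(2b_i-1)_{i\le k}$ from the digits of $\arccos(y)/(2\pi)$ if $|y|\le\frac12$, and let $v(y)$ be a fixed unit vector otherwise. On $\mathcal E$,

$$(v(Y)^TX')^2=\frac1k\Big(\sum_{i\le k}|X^{(i)}|\Big)^2.$$

By Chebyshev's inequality, $\mathbf P_0\{\sum_{i\le k}|X^{(i)}|<k/2\}\le5/k\le1/48$. Hence $\Gamma\ge k/192$, and so $\Gamma-2\ge k/400$. Lemma 4 yields the assertion. $\square$

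### 6.6 Proof of Theorem 4

Let $\xi$ be standard normal in $\mathbb R^n$, and let $\bar\xi$ be the mean of its components. Given the sample, $\sum_iw^{(i)}X_i$ has distribution $N(\hat\mu,\hat\Sigma)$ if

$$w=\frac1n\mathbf 1+\frac{\xi-\bar\xi\,\mathbf 1}{\sqrt n}.$$

The variable $V=\|w\|^2$ is distributed as $(1+\chi_{n-1}^2)/n$, so $\mathbf EV=1$ and $\operatorname{Var}V\le2/n$. Given $V$, the vector $w/\sqrt V$ is distributed as $W$ in Section 6.1 with $a=1/(nV)$. An artificial input can thus be represented as

$$\bar X=\mu+\sqrt V\,\Sigma^{1/2}\sum_iW^{(i)}Z_i.\tag{18}$$

Unconditionally, it is distributed as $\mu+\sqrt V\Sigma^{1/2}Z$ with $Z$ independent of $V$.

**a)** Let $\phi_t$ be the density of $N(0,tI)$. Differentiation gives $\|\partial_t\phi_t\|_1\le\sqrt{d/2}\,/t$ and $\|\partial_t^2\phi_t\|_1\le2d/t^2$. Taylor's formula for $t\ge1/2$ and the triangle inequality for $t<1/2$ show that

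$$\big\|\phi_t-\phi_1-(t-1)\,\partial_s\phi_s|_{s=1}\big\|_1\le12d(t-1)^2.$$

Hence $\|\mathbf E\phi_V-\phi_1\|_1\le24d/n$. It follows that $\mathbf E\tilde g$ is within $24d/n$ in $L_1$ of the function $q$ in Section 6.2.

Apply the decomposition (12) to $\tilde g$, with $S=[-\log n,\log n]$. Only its last term needs a new bound. By Jensen's inequality we may bound it conditionally on $V$.

The event $\{V<1/2\}$ has probability at most $8/n$ and contributes at most $16/n$. If $V\ge1/2$, then $a\le2/n$. By (18), Lemma 3 then applies to the functions (13) with $\Sigma$ replaced by $V\Sigma$. It gives

$$cD/\sqrt n+cH^2/n\le c\min\{d,\log n\}/\sqrt n.$$

Since the $L_1$ error never exceeds two, a) follows.

**b)** With $\ell$ as in (11), a change of variables in the $\chi_d^2$ density gives

$$g(y)=A_de^{-G(y)},\qquad G(y)=\frac d2\,\ell\left(e^{12y/\sqrt d}\right),$$

where $A_d\le4$ by Stirling's inequality. By (11), $|G'|\le12(G+\sqrt G)$. So $g$ and $g'$ are bounded by absolute constants. From $e^t-1-t\ge\frac13\min\{t^2,|t|\}$ we get $G(y)\ge2|y|$ for $|y|\ge1/12$. Thus $g\in\mathcal G$.

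By (18), $m(\bar X)$ is distributed as $Y+\frac{\sqrt d}{12}\log V$ with independent summands. Compare the Fourier transforms of $\mathbf E\tilde g$ and $g$ at $12t/\sqrt d$. Since the transform of $K_h$ has modulus at most one,

$$\mathbf E\|\tilde g-g\|_1\ge\|\mathbf E\tilde g-g\|_1\ge\left|\mathbf Ee^{12itY/\sqrt d}\right|\cdot\left(1-\left|\mathbf Ee^{it\log V}\right|\right).\tag{19}$$

Take $t=\varepsilon\sqrt{\min\{d,n\}}$ with a small absolute constant $\varepsilon>0$. The first factor is at least $1-12\varepsilon\mathbf E|Y|\ge1/2$.

Let $\Delta$ be the difference of two independent copies of $\log V$. It is nondegenerate, and $\sqrt n\Delta$ converges in distribution to $N(0,4)$. Hence $\mathbf E\Delta^2\ge c/n$. Also $V\ge1/n$ and $\mathbf P\{V<1/2\}\le64\,\mathbf E(V-1)^6\le c/n^3$, so

$$\mathbf E\log^4V\le16\,\mathbf E(V-1)^4+c(\log n)^4/n^3\le c/n^2.$$

Thus $\mathbf E\Delta^4\le c/n^2$. For sufficiently small $\varepsilon$, the second factor in (19) is therefore at least

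$$\frac12\mathbf E(1-\cos t\Delta)\ge\frac{t^2}4\mathbf E\Delta^2-\frac{t^4}{48}\mathbf E\Delta^4\ge c\,\frac{\min\{d,n\}}n.\qquad\square$$
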